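\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setenumerate[1]{label=(\arabic*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\mf}[1]{\langle\!\langle#1\rangle\!\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
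\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{A Mellin slice method to derive the ridgelet transform for depth-2 convolutional networks with max pooling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridgelet transforms are known for convolution without pooling and for pooling without weight sharing. We derive one for the network that has both: a convolution over a finite abelian group, ReLU, global max pooling, and a linear readout. It yields a Barron-type theorem whose form depends on the arithmetic of the group. For signals of \emph{prime} length, with any number of input channels, every sufficiently smooth shift-invariant function is approximated uniformly by $N$ filters at the rate $N^{-1/2}$. For every finite abelian group, including the translations of images, the same rate holds in $L^2$ when the data have a bounded density. The uniform statement is false when the length has two distinct prime factors. The main step is a polynomial lower bound for the Mellin transform of the polytope defined by max pooling. We prove it through an exact identity that removes every face of the polytope except a set of vertices, and by showing that the contributions of these vertices cannot cancel.
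\end{abstract}

\section{Introduction}

A convolutional network obtains its invariance from pooling. When the pooling is an average, approximation bounds are inherited from fully-connected networks: one approximates the target and then averages over the group. A maximum does not commute with sums, so this argument says nothing about max pooling.

The \emph{ridgelet transform} \citep{Murata,Candes} is a natural tool for this question. It expresses the parameters of an infinitely wide network as a linear function of the target, and sampling these parameters gives finite networks with error bounds. \citet{Sonoda2024} derived it by a Fourier slice method for several architectures, among them group convolution layers and pooling layers. In their pooling layer, however, the pooled units have independent weights and biases. We treat the layer in which the pooled units are the translates of one filter and share one bias.

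\subsection{Max-Pooling Network}

Let $G$ be a nontrivial finite abelian group, and let $T$ be an orthogonal representation of $G$ on a separable real Hilbert space $\calH$ with closed unit ball $\BB$. The main example is the space $\calH=(\RR^G)^c$ of signals with $c$ input channels, on which $G$ acts by translation.

\begin{definition}
For a filter $a\in\calH$, put $\mf{a,x}:=\max_{g\in G}\iprod{a,T_gx}$. A \emph{max-pooling network with $N$ filters} is a function
\[
x\mapsto\sum_{j=1}^N c_j\max_{g\in G}\big(\iprod{a_j,T_gx}-b_j\big)_+=\sum_{j=1}^N c_j\big(\mf{a_j,x}-b_j\big)_+,\qquad a_j\in\calH,\quad b_j,c_j\in\RR .
\]
We write $E_N(f;\nu)$ for the distance from $f$ to these networks in $L^2(\nu)$, where $\nu$ is a Borel probability measure on $\BB$, and $E_N(f;\infty)$ for the distance in the uniform norm on $\BB$.
\end{definition}

Weight sharing is a severe constraint. Where $\mf{a,\cdot}$ is differentiable, its gradient $a'$ at $x$ satisfies $\iprod{a',x}\ge\iprod{a',T_gx}$ for all $g$. For a generic signal $x$, this cone contains only a fraction $1/|G|$ of all directions. For $|G|\ge3$, the flat pieces of the neurons therefore resemble the data of limited-angle tomography, which is exponentially ill-posed \citep[Ch.~VI]{Natterer}. We recover the missing directions from the \emph{corners} of the neurons.

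\subsection{Main Results}

Following \citet{Barron}, we measure the smoothness of $f:\BB\to\RR$ by
\[
\|f\|_r:=\inf\left\{\int_\calH(1+|\xi|)^r\dd|\mu|(\xi)\ \middle|\ f(x)=\int_\calH e^{i\iprod{\xi,x}}\dd\mu(\xi)\text{ for all }x\in\BB\right\},
\]
where $\mu$ ranges over complex Borel measures. If $\dim\calH=m<\infty$ and $r$ is an integer, this norm is finite for every $f\in C^{r+m+1}(\calH)$.

\begin{theorem}\label{thm:main}
There are an integer $r$ and a constant $C$, depending only on $G$, such that the following hold for every $G$-invariant $f$ with $\|f\|_r<\infty$ and every $N\ge1$.
\begin{enumerate}
\item Let $G=\ZZ_p$ with $p$ prime, or let $G=\ZZ_4$. Then, for every representation $\calH$ and every $\nu$,
\[
E_N(f;\nu)\le\frac{C\|f\|_r}{\sqrt N},\qquad\text{and}\qquad E_N(f;\infty)\le C\|f\|_r\sqrt{\frac mN}\quad\text{if }\dim\calH=m<\infty .
\]
\item Let $G$ be arbitrary, let $\calH=(\RR^G)^c$, and let $\nu$ have a bounded density. Then
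\[
E_N(f;\nu)\le C\|f\|_r\sqrt{\frac{A(\nu)}{N}},
\]
where $A(\nu)<\infty$ is the moment defined in \eqref{eq:A}.
\end{enumerate}
\end{theorem}

In dimension $m$, mollification at scale $\varepsilon$ approximates an invariant Lipschitz function within $O(\varepsilon)$ by an invariant function of norm $O(\varepsilon^{-r-m})$. In both parts, a number of filters polynomial in $1/\varepsilon$ therefore suffices for all Lipschitz targets.

The hypothesis on $G$ in part (1) cannot be dropped.

\begin{proposition}\label{prop:converse}
Suppose that $G$ is not cyclic of prime power order, and let $\calH=\RR^G$. Then there is an invariant $f\in C_c^\infty(\calH)$ such that $E_N(f;\infty)\ge\exp(-C\sqrt{\log 2N})$ for all $N$.
\end{proposition}

For example, smooth invariant functions of signals of length $101$ are approximated uniformly at the rate $N^{-1/2}$, whereas for length $100$ no power of $N$ is a valid rate. By part (2), the obstruction disappears in mean square for data with a bounded density.

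\subsection{Scope and Contribution of This Study}

The contribution is the ridgelet transform of Theorem~\ref{thm:reconst}, the multiplier bound of Theorem~\ref{thm:mult} that makes it converge, and the rates of Theorem~\ref{thm:main}. To our knowledge, no published result gives a polynomial approximation rate for this architecture in this generality. We explain the method in \S\ref{sec:method} and then treat three cases:
\begin{enumerate}
\item signals of prime length in \S\ref{sec:prime},
\item arbitrary finite abelian groups, including images, in \S\ref{sec:images}, and
\item product groups in the uniform norm in \S\ref{sec:product}.
\end{enumerate}
The filters have full size and the pooling is global. We do not estimate $r$ or $C$. Uniform approximation for cyclic groups of order $p^j>4$ with $j\ge2$ remains open.

\subsection{General Notations}

The letter $C$ denotes a positive constant that may change from line to line, also when it appears as an exponent. Vectors are multiplied coordinatewise, and $\one=(1,\dots,1)$. We fix an even function $\phi\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$.

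\section{Method}\label{sec:method}

The Fourier slice method rests on the linearity of the preactivation in $x$, which max pooling destroys. We use a different symmetry. The preactivation depends only on the convolution of the filter with the signal, so the network is itself a convolution on the \emph{multiplicative} group of invertible signals.

\subsection{Fourier and Mellin Transforms}

Choose one character from each conjugate pair of nontrivial characters of $G$, and call them $e_l$ $(l\in L)$. Put $\KK_l=\RR$ if $e_l$ is real-valued, and $\KK_l=\CC$ otherwise. For a nonempty set $J\subset L$ of frequencies, let $k:=|J|$ and $\KK_J:=\prod_{l\in J}\KK_l$, with its Euclidean norm. A point $z\in\KK_J$ represents the mean-zero signal
\[
y_z(g):=\re\sum_{l\in J}z_le_l(g),\qquad g\in G.
\]
Translation by $g$ multiplies $z$ by $e(g):=(e_l(g))_{l\in J}$. Convolution with a filter is a multiplication $z\mapsto az$ with $a\in\KK_J$.

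Let $\KK_J^\times$ be the group of points with no zero coordinate. In polar coordinates $z_l=r_l\theta_l$, its Haar measure is $\dd^\times z:=\prod_l r_l^{-1}\dd r_l\,\dd\theta_l$, where $\dd\theta_l$ is the uniform probability measure on the unit circle or on $\{\pm1\}$.

\begin{definition}[Mellin Transform]
Let $s\in\CC^k$. Let $n_l\in\ZZ$ if $\KK_l=\CC$, and $n_l\in\{0,1\}$ if $\KK_l=\RR$. Put
\[
\chi_{s,n}(z):=\prod_{l\in J}r_l^{s_l}\theta_l^{n_l},\qquad F^\flat(s,n):=\int_{\KK_J^\times}F(z)\chi_{s,n}(z)\,\dd^\times z .
\]
We call $n$ \emph{invariant} if $\prod_le_l^{n_l}=1$. For $\tau\in\RR^k$, we write $\lambda:=1+|\tau|+|n|$.
\end{definition}

If $F$ is $G$-invariant, then $F^\flat(s,n)=0$ unless $n$ is invariant.

\subsection{Network Design}

Max pooling defines a function and a polytope,
\[
P(z):=\max_{g\in G}y_z(g),\qquad \Delta_J:=\{z\in\KK_J\mid P(z)\le1\}.
\]
Since $y_z$ has mean zero and determines $z$, we have $C^{-1}|z|\le P(z)\le C|z|$. Fix $j\ge1$ and put $\psi(t):=(1-t)_+^j$.

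\begin{definition}
Put $2^\epsilon:=(2^{\epsilon_l})_{l\in J}$ and
\[
U(z):=\sum_{\epsilon\in\{0,1\}^J}(-1)^{\sum_l\epsilon_l}\,\psi\big(P(2^\epsilon z)\big),\qquad
S[\gamma](z):=\int_{\KK_J^\times}\gamma(a)U(az)\,\dd^\times a .
\]
\end{definition}

For $j=1$, the identity $(1-P)_+=1-P_++(P-1)_+$ shows that $z\mapsto U(az)$ is a max-pooling network with $2^{k+1}$ filters. Thus $S[\gamma]$ is a max-pooling network of infinite width. The value $j=6$ is used in \S\ref{sec:lift} to include the mean of the signal.

The function $U$ has compact support. Pairing the terms that differ only in $\epsilon_l$ gives
\[
|U(z)|\le C\min_l|z_l|\le C\prod_l|z_l|^{1/k}.
\]
Hence $U^\flat(\cdot,n)$ is holomorphic on $\{\re s_l>-1/k\text{ for all }l\}$. It is bounded, uniformly in $n$, when $\re s$ stays in a compact subset of this range.

\subsection{Basic Steps to Solve $S[\gamma]=F$}

\paragraph*{Step 1. Diagonalize the network.} The substitution $a\mapsto az^{-1}$ gives
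\begin{equation}\label{eq:diag}
S[\chi_{s,n}](z)=U^\flat(s,n)\,\chi_{s,n}(z)^{-1},\qquad z\in\KK_J^\times .
\end{equation}
To solve $S[\gamma]=F$, we must therefore divide $F^\flat$ by $U^\flat$.

\paragraph*{Step 2. Slice along the level sets of the pooling.} We have $\psi(P(z))=\int_0^1j(1-t)^{j-1}1_{t\Delta_J}(z)\,\dd t$. For $\re s_l>0$, it follows that
\begin{equation}\label{eq:slice}
U^\flat(s,n)=c_J\prod_{l\in J}(1-2^{-s_l})\prod_{i=1}^j\frac{i}{i+\sum_ls_l}\;M(s-\mathbf d,n),\qquad M(s,n):=\int_{\Delta_J}\chi_{s,n}(z)\,\dd z,
\end{equation}
where $\mathbf d:=(\dim_\RR\KK_l)_{l\in J}$ and $c_J>0$. The following estimate for $M$ is the core of the paper. It is proved in Appendix~\ref{sec:proof}.

\begin{definition}
The set $J$ is \emph{admissible} if one of the points of $\Delta_J$ farthest from the origin lies in $\KK_J^\times$.
\end{definition}

\begin{theorem}[Multiplier Bound]\label{thm:mult}
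Let $J$ be admissible. There is a constant $C$ such that, for every $\tau\in\RR^k$ and every invariant $n$,
\[
\max_{\sigma\in[2,C]^k}|M(\sigma+i\tau,n)|\ge C^{-1}\lambda^{-C}.
\]
\end{theorem}

\paragraph*{Step 3. Divide on circles that avoid the zeros.} The multiplier may vanish. We go around its zeros, as in H\"ormander's construction of fundamental solutions \citep[\S7.3]{Hormander}.

\begin{lemma}\label{lem:circle}
Let $J$ be admissible and $0<|\delta|\le1/(2k)$. There are a constant $C$ and a Borel map $(\tau,n)\mapsto w(\tau,n)\in\RR^k$, defined for invariant $n$, such that $\max_l|w_l|<|\delta|/2$ and
\[
|U^\flat(\delta\one+i\tau+e^{i\alpha}w(\tau,n),n)|>C^{-1}\lambda^{-C}\qquad\text{for all }\alpha\in\RR .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:mult} and \eqref{eq:slice}, some $\sigma\in[3,C]^k$ satisfies $|U^\flat(\sigma+i\tau,n)|\ge C^{-1}\lambda^{-C}$. Choose $u_0>0$, independent of $(\tau,n)$, with $4u_0\max_l(\sigma_l-\delta)<|\delta|$. For a fixed large $C_1$, the function
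\[
\Psi(u):=C_1^{-1}U^\flat\big(\delta\one+i\tau+u(\sigma-\delta\one),n\big)
\]
is holomorphic and bounded by $1$ on the disc $D=\{|u-1|<1+2u_0\}$. By the Riesz factorization, $-\log|\Psi|$ is the sum of a nonnegative harmonic function and the Green functions of $D$ with poles at the zeros of $\Psi$. Each summand $\Gamma$ satisfies
\[
\frac1{u_0}\int_0^{u_0}\max_{|u|=\varrho}\Gamma(u)\,\dd\varrho\le C\,\Gamma(1).
\]
For the harmonic function, and for poles near $\partial D$, this is Harnack's inequality. For a pole $u_*$ in the remaining compact set, we have $\Gamma(1)\ge C^{-1}$ and $\Gamma(u)\le C-\log\big||u|-|u_*|\big|$, which is integrable in $|u|$.

Summing these inequalities, we find $\varrho\le u_0$ with $\min_{|u|=\varrho}|\Psi(u)|\ge|\Psi(1)|^C$. So $w=\varrho(\sigma-\delta\one)$ satisfies the two strict inequalities of the lemma. They are open conditions on $(\tau,w)$. Taking the first rational vector that satisfies them, in a fixed enumeration, gives a Borel choice.
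\end{proof}

\subsection{Ridgelet Transform}

\begin{definition}[Ridgelet Transform]
With $s=\delta\one+i\tau+e^{i\alpha}w(\tau,n)$, put
\[
R_\delta[F](a):=\sum_{n\text{ invariant}}\int_{\RR^k}\int_0^{2\pi}\frac{F^\flat(s,n)}{U^\flat(s,n)}\,\chi_{s,n}(a)\,\frac{\dd\alpha\,\dd\tau}{(2\pi)^{k+1}},\qquad a\in\KK_J^\times .
\]
\end{definition}

The contour does not depend on $F$, so $R_\delta$ is linear.

\begin{theorem}[Reconstruction Formula]\label{thm:reconst}
Let $J$ be admissible and $0<|\delta|\le1/(2k)$. There are constants $q$ and $C$ with the following property. Let $F\in C^q(\KK_J)$ be invariant and supported in $\{\max_l|z_l|\le2\}$. If $\delta<0$, assume also that $F$ vanishes outside $\KK_J^\times$. Then
\begin{equation}\label{eq:Rbound}
|R_\delta[F](a)|\le C\|F\|_{C^q}\prod_{l\in J}\max\big(|a_l|^{\delta/2},|a_l|^{3\delta/2}\big),
\end{equation}
and
\[
S[R_\delta[F]](z)=F(z)
\]
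holds, with absolutely convergent integrals, for all $z\in\KK_J^\times$. If $\delta<0$, it holds for all $z\in\KK_J$.
\end{theorem}

\begin{proof}
The dilation fields $r_l\partial_{r_l}$ and the rotation fields of the complex coordinates are linear vector fields tangent to every subspace $\{z_l=0\}$. Applying at most $q-1$ of them to $F$ gives a compactly supported function bounded by $C\|F\|_{C^q}$. If $\delta<0$, this function also vanishes outside $\KK_J^\times$, so it is bounded by $C\|F\|_{C^q}\prod_l|z_l|^{1/k}$. In both cases $F^\flat(\cdot,n)$ is holomorphic near the tube $\{\max_l|\re s_l-\delta|\le|\delta|/2\}$. On this tube, integration by parts gives
\[
|F^\flat(s,n)|\le C\|F\|_{C^q}(1+|s|+|n|)^{1-q}.
\]
For large $q$, this estimate and Lemma~\ref{lem:circle} show that $F^\flat/U^\flat$ is integrable over the contour, and \eqref{eq:Rbound} follows.

Let $z\in\KK_J^\times$. The integral $\int|U(az)\chi_{s,n}(a)|\,\dd^\times a$ is bounded on the tube, so Fubini's theorem applies. We use \eqref{eq:diag}, the mean value property in $\alpha$, and Fourier inversion on $\KK_J^\times$, in this order:
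\begin{align*}
S[R_\delta[F]](z)&=\sum_n\int_{\RR^k}\int_0^{2\pi}F^\flat(s,n)\chi_{s,n}(z)^{-1}\frac{\dd\alpha\,\dd\tau}{(2\pi)^{k+1}}\\
&=\sum_n\int_{\RR^k}F^\flat(\delta\one+i\tau,n)\chi_{\delta\one+i\tau,n}(z)^{-1}\frac{\dd\tau}{(2\pi)^k}=F(z).
\end{align*}
If $\delta<0$ and $z\notin\KK_J^\times$, then $F(z)=0$ and $U(az)=0$ for all $a$.
\end{proof}

\subsection{General Representations and Finite Networks}\label{sec:lift}

Decompose $\calH=\calH_0\oplus\bigoplus_{l\in L}\calH_l$. Here $G$ acts trivially on $\calH_0$, and $\calH_l$ is a Hilbert space over $\KK_l$ on which $T_g$ is multiplication by $e_l(g)$. Its inner product $(\cdot,\cdot)$ is linear in the first variable and has real part $\iprod{\cdot,\cdot}$.

Write $\xi\in\calH$ as $\xi=|\xi_0|u_0+\sum_l|\xi_l|u_l$ with unit vectors $u_l\in\calH_l$. When a component of $\xi$ vanishes, we use a fixed unit vector, or the zero vector if the summand is $\{0\}$. For $x\in\BB$, put $z_0:=\iprod{x_0,u_0}$ and $z_l:=(x_l,u_l)$. These numbers have modulus at most $1$. Averaging the Fourier representation of an invariant $f$ over $G$ gives
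\begin{equation}\label{eq:waves}
f(x)=\int_\calH e^{i|\xi_0|z_0}F_\xi(z)\,\dd\mu(\xi),\qquad F_\xi(z):=\frac1{|G|}\sum_{g\in G}\exp\Big(i\re\sum_{l\in L}|\xi_l|z_le_l(g)\Big).
\end{equation}
The function $F_\xi$ is invariant and lives on $\KK_L$, whatever the dimension of $\calH$. Its derivatives of order at most $q$ are $O((1+|\xi|)^q)$.

It remains to absorb the factor $e^{i|\xi_0|z_0}$. Put $\eta_b(t):=b+(t-b)_+-t_+$. This function is $1$-Lipschitz, is bounded by $|b|$, and vanishes for $t\ge|b|$. For $J\subset L$, $a\in\KK_J^\times$, $\varphi\in(0,\pi)$ and $b\in\RR$, we call
\[
B(x):=\sum_{\epsilon\in\{0,1\}^J}(-1)^{\sum_l\epsilon_l}\,\eta_b\big(z_0\cos\varphi+P(2^\epsilon az_J)\sin\varphi\big),\qquad z_J:=(z_l)_{l\in J},
\]
a \emph{block}. We allow $J=\emptyset$, with $P=0$ and $U=1$. Since $\sin\varphi>0$, the argument of $\eta_b$ is $\mf{a',x}$ for the filter $a'=u_0\cos\varphi+\sin\varphi\sum_{l\in J}2^{\epsilon_l}\overline{a_l}u_l$. A block is therefore a max-pooling network with at most $3\cdot2^{|L|}$ filters. Pairing terms as before, and using $P(z)\ge C^{-1}|z|$, we obtain on $\BB$
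\begin{gather}
|B(x)|\le C(1+|b|)\min\big(1,\min_{l\in J}|a_l|\big),\label{eq:Bsup}\\
B(x)\ne0\quad\Longrightarrow\quad\max_{l\in J}|a_lz_l|\le C\Lambda,\qquad\Lambda:=\frac{1+|b|}{\sin\varphi}.\label{eq:Bsupp}
\end{gather}

\begin{lemma}\label{lem:mean}
Let $j=6$. There is a function $\kappa_\xi$ with $|\kappa_\xi(\varphi,b)|\le C(1+|\xi|)^5(1+|b|)^{-4}$ such that, for all $J$, $a$ and $x\in\BB$,
\[
e^{i|\xi_0|z_0}U(az_J)=\int_0^\pi\int_\RR\kappa_\xi(\varphi,b)B(x)\,\dd b\,\dd\varphi .
\]
\end{lemma}

\begin{proof}
We use Radon inversion in the plane, as in \citet{Ito}. The function $H(z_0,t):=e^{i|\xi_0|z_0}\phi(z_0)\phi(t)\psi(t)$ has $C^5$ norm $O((1+|\xi|)^5)$. It equals $e^{i|\xi_0|z_0}\psi(t)$ for $|z_0|\le1$ and $t\ge0$. Fourier inversion in polar coordinates gives
\[
H(z_0,t)=\int_0^\pi g_\varphi(z_0\cos\varphi+t\sin\varphi)\,\dd\varphi,\qquad
g_\varphi(b):=\frac1{4\pi^2}\int_\RR|\omega|\widehat H(\omega\cos\varphi,\omega\sin\varphi)e^{i\omega b}\dd\omega .
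\]
The function $\widehat H$ and its derivatives are $O((1+|\xi|)^5(1+|\omega|)^{-5})$, and the fourth derivative of $|\omega|^3$ is a point mass. Four integrations by parts give the stated bound for $\kappa_\xi(\varphi,b):=g_\varphi''(b)$.

Both $g_\varphi$ and $g'_\varphi$ vanish at infinity. Hence $\int g''_\varphi=0$ and $g_\varphi(t)=\int g''_\varphi(b)(b-t)_+\dd b$. Since $\eta_b(t)=(b-t)_+-(-t)_+$, we get $g_\varphi(t)=\int g''_\varphi(b)\eta_b(t)\,\dd b$. Insert this into the formula for $H(z_0,P(2^\epsilon az_J))$ and take the alternating sum over $\epsilon$.
\end{proof}

From now on we take $j=6$. The passage to finite width is standard.

\begin{lemma}[Sampling]\label{lem:sample}
Let $f=\int B_\omega\,\dd\gamma(\omega)$ be a real-valued superposition of blocks. If $\int\|B_\omega\|_{L^2(\nu)}\dd|\gamma|\le K$, then $E_N(f;\nu)\le CK/\sqrt N$. If the identity holds everywhere on $\BB$, $\dim\calH=m$ and $\int\|B_\omega\|_\infty\dd|\gamma|\le K$, then $E_N(f;\infty)\le CK\sqrt{m/N}$. Here $C$ depends only on $G$.
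\end{lemma}

\begin{proof}
Take real parts, and sample $\omega$ with probability proportional to $\|B_\omega\|\,\dd|\gamma|$. Then $f$ is the expectation of a random function $c(\omega)B_\omega$ of norm at most $K$. The average of $N'$ independent copies has at most $CN'$ filters. In $L^2(\nu)$, its mean squared error is at most $K^2/N'$. This is Maurey's argument \citep{Pisier,Barron}.

For the uniform norm, consider the class of functions $\omega\mapsto c(\omega)B_\omega(x)$ indexed by $x\in\BB$. For each $(\omega,t)$, the sign of $c(\omega)B_\omega(x)-t$ is determined by the signs of at most $C$ affine functions of $x$. So $n\ge m$ such pairs produce at most $(Cn/m)^m$ sign patterns, and the class has VC-subgraph dimension at most $Cm$. For a class of VC-subgraph dimension $v\ge1$ that is bounded by $K$, the expected uniform error of the empirical mean is at most $CK\sqrt{v/N'}$ \citep[Theorems 2.6.7 and 2.14.1]{vdVW}.

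If $N$ is smaller than the size of a block, we use the zero network.
\end{proof}

\section{Case I: Signals of Prime Length}\label{sec:prime}

Uniform approximation must be accurate on signals with missing frequencies. We therefore need every set of frequencies to be admissible.

\subsection{Vertices of the Pooling Polytope}

\begin{lemma}\label{lem:adm}
For every $G$, the full set $L$ is admissible. If $G=\ZZ_p$ with $p$ prime, or $G=\ZZ_4$, then every nonempty $J\subset L$ is admissible.
\end{lemma}

\begin{proof}
A farthest point of a polytope is a vertex, so it suffices to show that all vertices lie in $\KK_J^\times$.

The map $z\mapsto1-y_z$ identifies $\Delta_L$ with the simplex of nonnegative functions of mean one on $G$. Its vertices are the functions $|G|1_{\{g\}}$, and they have no zero Fourier coefficient.

Let $G=\ZZ_p$, let $d=\dim_\RR\KK_J$, and let $z$ be a vertex of $\Delta_J$. At least $d$ constraints are active at $z$, so the nonzero function $h:=1-y_z$ satisfies $|\supp h|\le p-d$. The uncertainty principle of \citet{Tao}, which rests on Chebotarev's theorem on the minors of the Fourier matrix, states that
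\[
|\supp h|+|\supp\widehat h|\ge p+1\qquad\text{for every nonzero }h:\ZZ_p\to\CC .
\]
Thus $|\supp\widehat h|\ge d+1$. Only $d+1$ characters can occur in $h$, namely $1$ and the $e_l,\overline{e_l}$ with $l\in J$. All of them must occur, so no $z_l$ vanishes.

For $G=\ZZ_4$ we have $|L|=2$. A nonempty proper subset is a single frequency, and such a set is always admissible.
\end{proof}

\subsection{Approximation Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
For $I\subset L$, let $z^I$ be obtained from $z$ by setting the coordinates outside $I$ to zero. Put
\[
F_{\xi,J}(z_J):=\prod_{l\in J}\phi(|z_l|)\sum_{I\subset J}(-1)^{|J\setminus I|}F_\xi(z^I).
\]
By inclusion and exclusion, $F_\xi(z)=\sum_{J\subset L}F_{\xi,J}(z_J)$ when $\max_l|z_l|\le1$. Each $F_{\xi,J}$ is invariant, vanishes if $z_l=0$ for some $l\in J$, and has $C^q$ norm $O((1+|\xi|)^q)$.

For $J\ne\emptyset$, Lemma~\ref{lem:adm} allows us to apply Theorem~\ref{thm:reconst} with $\delta=-1/(2k)$. Together with Lemma~\ref{lem:mean}, it gives, for every $x\in\BB$,
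\begin{equation}\label{eq:rep}
e^{i|\xi_0|z_0}F_{\xi,J}(z_J)=\int_{\KK_J^\times}\int_0^\pi\int_\RR R_\delta[F_{\xi,J}](a)\,\kappa_\xi(\varphi,b)\,B(x)\,\dd b\,\dd\varphi\,\dd^\times a .
\end{equation}
By \eqref{eq:Rbound} and \eqref{eq:Bsup}, the uniform norm of the integrand is at most
\[
C(1+|\xi|)^{q+5}(1+|b|)^{-3}\prod_{l\in J}\min\big(|a_l|,|a_l|^{-1}\big)^{1/(4k)},
\]
which is integrable. The term $F_{\xi,\emptyset}=1$ is covered directly by Lemma~\ref{lem:mean}.

Sum over $J$ and integrate in $\xi$ as in \eqref{eq:waves}. If $r\ge q+5$ for all the finitely many $J$, this represents $f$ as a superposition of blocks with
\[
\int\|B_\omega\|_\infty\,\dd|\gamma|(\omega)\le C\int(1+|\xi|)^r\dd|\mu|(\xi).
\]
No constant depends on $\calH$. Both claims follow from Lemma~\ref{lem:sample}.
\end{proof}

\section{Case II: Images and General Finite Abelian Groups}\label{sec:images}

For a general group, such as $\ZZ_n\times\ZZ_n$, we use only the full set $J=L$. We also move the contour to $\delta>0$, where the target need not vanish on signals with missing frequencies.

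\subsection{Data Distribution}

Let $\calH=(\RR^G)^c$, so that every $\calH_l$ is nonzero. Put
\begin{equation}\label{eq:A}
A(\nu):=\sup_{u_l\in\calH_l,\ |u_l|=1}\ \int_\BB\prod_{l\in L}|(x_l,u_l)|^{-1/2}\,\dd\nu(x).
\end{equation}
The numbers $(x_l,u_l)$ are mutually orthogonal real or complex coordinates of $x$. Hence $A(\nu)<\infty$ if $\nu$ has a bounded density. The proof uses nothing else about $\nu$.

\subsection{Approximation Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $k=|L|$ and $\delta=1/(8k)$. Apply Theorem~\ref{thm:reconst} to $F_\xi(z)\prod_l\phi(|z_l|)$. We obtain \eqref{eq:rep} for this function, with $J=L$, at every $x\in\BB$ for which no $z_l$ vanishes. For each $\xi$, this holds $\nu$-almost everywhere.

By \eqref{eq:Bsupp}, wherever $B(x)\ne0$ we have $|z_l|\le C\min(1,\Lambda/|a_l|)$ for every $l$. Markov's inequality and \eqref{eq:Bsup} give
\[
\|B\|_{L^2(\nu)}\le C(1+|b|)A(\nu)^{1/2}\prod_{l\in L}\min(1,\Lambda/|a_l|)^{1/4}.
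\]
Since $0<3\delta/2<1/4$ and $\Lambda\ge1$,
\[
\int_{\KK_L^\times}\prod_{l\in L}\max\big(|a_l|^{\delta/2},|a_l|^{3\delta/2}\big)\min(1,\Lambda/|a_l|)^{1/4}\,\dd^\times a\le C\Lambda^{3k\delta/2}=C\Lambda^{3/16}.
\]
The function $(1+|b|)^{-3}\Lambda^{3/16}$ is integrable in $(\varphi,b)$. So the $L^2(\nu)$ norm of the integrand in \eqref{eq:rep} has integral at most $CA(\nu)^{1/2}(1+|\xi|)^{q+5}$. Integrate in $\xi$ and apply Lemma~\ref{lem:sample}.
\end{proof}

\section{Case III: Product Groups in the Uniform Norm}\label{sec:product}

If $G$ is not cyclic of prime power order, then $G=G_1\times G_2$ with both factors nontrivial. In this case there is a planar region of signals on which the neurons have no corners, and the limited-angle obstruction remains.

\subsection{Reduction to a Plane}

Let $\pi_i$ be the orthogonal projection of $\RR^G$ onto the mean-zero functions of the $i$th factor, and let $x_i$ be a unit vector in its range. For $s,t\ge0$,
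\[
\mf{a,sx_1+tx_2}=s\mf{a,x_1}+t\mf{a,x_2},
\]
and both coefficients are nonnegative. Put $u=100(s+t-1/2)$ and $y=100(s-t)$. The rectangle $|u|\le15$, $|y|\le1$ corresponds to signals in $\BB$ with $s,t>0$. On it, a network with $N$ filters has the form
\begin{equation}\label{eq:planar}
W(u,y)=c_0+\sum_{j=1}^Nc_j(u-b_j-\alpha_jy)_+,\qquad|\alpha_j|\le1 .
\end{equation}

\begin{lemma}\label{lem:limited}
For each $n\ge7$ there is a probability density $\omega_n$ on $[-12,12]$ with the following property. For every $W$ of the form \eqref{eq:planar}, the function $y\mapsto\int W(u,y)\omega_n(u)\,\dd u$ is within $CN^52^{-n}\|W\|_\infty$ of a polynomial of degree less than $n$ on $[-1,1]$. The norm is taken over the rectangle.
\end{lemma}

The proof is in Appendix~\ref{sec:limited}.

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $g(y):=\sum_{n\ge1}e^{-\sqrt n}\cos(n\arccos y)$. This function is smooth on $[-1,1]$. Its $n$th Chebyshev coefficient shows that its distance from the polynomials of degree less than $n$ is at least $e^{-\sqrt n}/2$. The functions $s=|\pi_1x|$ and $t=|\pi_2x|$ are invariant, and they are smooth where they are positive. So some invariant $f\in C_c^\infty(\RR^G)$ equals $g(y)$ on the rectangle.

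If a network has uniform error $\varepsilon\le1$, then $\|W\|_\infty\le C$, and Lemma~\ref{lem:limited} gives $e^{-\sqrt n}/2\le\varepsilon+CN^52^{-n}$. Taking $n=\lceil C'\log 2N\rceil$ with $C'$ large yields $\varepsilon\ge e^{-\sqrt n}/4$.
\end{proof}

\section{Literature Overview}

\subsection{Ridgelet Transforms for Convolution and Pooling}

The closest work is that of \citet{Sonoda2024}. Their group convolutional network, taken from \citet{Sonoda2022}, is equivariant and has no pooling. Their pooling layer is $\sigma(A^\top x-b)$, where $A$ ranges over all full-rank matrices, or over all scaled or unscaled orthonormal frames, and the vector $b$ is free. \citet{ParhiUnser} study such multivariate neurons from the viewpoint of representer theorems. Under weight sharing, $A$ is confined to the orbit matrices of single filters and $b$ to the diagonal, so these integral formulas do not apply.

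\subsection{Max Pooling and Max Filtering}

Universality by averaging is treated by \citet{Yarotsky}. \citet{CohenShashua} prove universality of rectifier networks with max pooling in a tensor model on a finite grid of templates, with position-dependent weights. The function $\mf{a,\cdot}$ is the \emph{max filter} of \citet{Cahill2022}, who show that finitely many max filters give a bi-Lipschitz embedding of the orbit space of a finite group. \citet{Siegel} deduce approximation rates when such an embedding is followed by a further ReLU network. That network mixes the pooled features nonlinearly, whereas our readout is linear. \citet{Cahill2026} study linear combinations of max filters as low-distortion embeddings for three special families of groups. \citet{Dirksen} study memorization of finite data sets by convolutional networks with global max pooling.

\subsection{Sources of the Techniques}

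That corners help in inverting an integral transform is familiar from the V-line and cone transforms \citep{Ambartsoumian}. The formula of \citet{Brion} reduces the integral of an \emph{additive} character over a polytope to its vertices. Lemma~\ref{lem:identity} below is a substitute for multiplicative characters. Its proof follows the theory of difference equations for integrals of products of powers of linear forms \citep{Aomoto}, and it uses the ideal defined by logarithmic vector fields \citep{CDFV}. The reflection of vertex cones in Lemma~\ref{lem:nocancel} is related to the signed decompositions of \citet{Lawrence}.

\section{Discussion}

The vertices of $\Delta_J$ explain all three cases. Every direction is normal to a vertex, so a vertex contributes to the multiplier at every frequency. It can do so only if it belongs to the group $\KK_J^\times$ on which the network is a convolution. For prime length, the uncertainty principle places all vertices there. For a product group and one frequency from each factor, the polytope is the convex hull of two polygons or segments in complementary coordinate subspaces, and no vertex is invertible. For the full set of frequencies, the vertices are always invertible, and this suffices for almost every signal.

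The only property of $G$ used in Case I is that every $J$ is admissible. For a given group this is a finite check. We do not know whether it holds for all cyclic groups of prime power order. Two further limitations should be noted. The index $r$ comes from Noetherian arguments and may grow quickly with $|G|$. Also, the superpositions are integrable block by block, which controls the number of filters but gives no uniform bound on the weights.

\section{Conclusion}

Replacing the Fourier slice by a Mellin slice gives a ridgelet transform for convolution followed by max pooling, with a finite loss of derivatives. Table~\ref{tab:rates} lists the resulting rates. Local pooling windows and nonabelian groups need new ideas, because the polytope then has no vertices or the group of invertible signals is no longer abelian.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
group $G$ & $L^2$, bounded density & uniform norm\\
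\midrule
$\ZZ_p$ with $p$ prime, or $\ZZ_4$ & $O(N^{-1/2})$ & $O(N^{-1/2})$\\
other cyclic groups of prime power order & $O(N^{-1/2})$ & open\\
all other finite abelian groups & $O(N^{-1/2})$ & no polynomial rate\\
\bottomrule
\end{tabular}
\caption{Approximation of smooth invariant functions on $\RR^G$ by $N$ max-pooled filters.}
\label{tab:rates}
\end{table}

\appendix

\section{Proof of the Multiplier Bound}\label{sec:proof}

\subsection{Setting}

Fix an admissible $J$, and write $\Delta=\Delta_J$ and $d=\dim_\RR\KK_J$. Put $\rho_l(z):=|z_l|^2$, regarded as a quadratic polynomial on $\RR^d$ and on its complexification. Let $v_*\in\KK_J^\times$ be a farthest point of $\Delta$, and put
\[
\rho^0:=\rho(v_*),\qquad R_0:=|v_*|,\qquad V:=\{z\in\Delta\mid\rho(z)=\rho^0\}.
\]
All points of $V$ are farthest points, so they are vertices. For $v\in V$, let $C_v$ be the cone generated by $\Delta-v$. Since $\Delta$ lies in the ball of radius $|v|$, we have $\iprod{v,y}<0$ for all nonzero $y\in C_v$. Put
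\[
X(z):=\prod_{l\in J}\big(\rho_l(z)/\rho^0_l\big)^{\rho_l^0}.
\]
The inequality $\log t\le t-1$ gives $\log X\le|z|^2-R_0^2\le0$ on $\Delta$, and it shows that $X=1$ on $\Delta$ exactly at $V$. Moreover,
\begin{equation}\label{eq:dX}
\dd\log X=\sum_l\rho_l^0\,\frac{\dd\rho_l}{\rho_l}\quad\text{equals}\quad\dd\Big(\sum_l\rho_l\Big)\quad\text{at every real or complex point with }\rho=\rho^0 .
\end{equation}
Let $\ell_1,\dots,\ell_d$ be the linear forms $z_l$ for real coordinates and $z_l,\overline{z_l}$ for complex coordinates. They are coordinates on the complexification, and
\[
\dd\log X=\sum_i\mathsf w_i\frac{\dd\ell_i}{\ell_i},\qquad\dd\log\chi_{s,n}=\sum_i\zeta_i\frac{\dd\ell_i}{\ell_i}.
\]
Here every $\mathsf w_i$ is positive, and every $\zeta_i$ is one of $s_l$ and $(s_l\pm n_l)/2$. Throughout this appendix, $t>0$ and $h:=1/t$.

\subsection{Removing the Faces}

Let $F$ be a face of $\Delta$ of positive dimension, possibly $\Delta$ itself, on which no $\ell_i$ vanishes identically. Let $E$ be its complexified affine hull. A polynomial vector field $\vartheta$ on $E$ is \emph{logarithmic} if every $\vartheta(\ell_i)/\ell_i$ is a polynomial on $E$. For such a field, put
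\[
\Omega(\vartheta):=\sum_i\mathsf w_i\frac{\vartheta(\ell_i)}{\ell_i}.
\]
These polynomials form an ideal $\mathcal I_F\subset\CC[E]$. If the coefficients of $\vartheta$ have degree at most $D+1$, then $\dv\vartheta$ and all $\vartheta(\ell_i)/\ell_i$ have degree at most $D$. The quotient is zero when $\ell_i$ is constant on $E$.

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item For all large $D$, every polynomial $A$ of degree at most $D$ on $E$ can be written as $\Omega(\vartheta)+A'$, with $\vartheta$ logarithmic, $\deg\vartheta\le D+1$ and $\deg A'<D$.
\item The ideal $\mathcal I_F$ has finitely many zeros, and none of them satisfies $\rho=\rho^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each $D$, take the parts of degree $D$ of the polynomials $\Omega(\vartheta)$ with $\deg\vartheta\le D+1$. These are the graded pieces of a homogeneous ideal on the direction space of $E$. By the Nullstellensatz, it suffices to show that this ideal has no zero $y\ne0$.

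Given a direction $y\neq0$, let $I:=\{i\mid\ell_i(y)\ne0\}$, which is nonempty. The field $\vartheta=(\prod_{i\in I}\ell_i)\partial_y$ is logarithmic of degree $|I|$. The part of degree $|I|-1$ of $\Omega(\vartheta)$ takes at $y$ the value
\[
\Big(\sum_{i\in I}\mathsf w_i\Big)\prod_{i\in I}\ell_i(y)\ne0 .
\]

(2) By (1), the quotient $\CC[E]/\mathcal I_F$ is finite-dimensional, so there are finitely many zeros. Suppose that a zero $z$ satisfies $\rho(z)=\rho^0$. Then no $\ell_i(z)$ vanishes. Using the fields $(\prod_{i=1}^d\ell_i)\partial_y$ and \eqref{eq:dX}, we see that $z$ is a critical point of $\sum_l\rho_l$ on $E$. This quadratic form is positive definite on the real points. Its only critical point on $E$ is therefore the real point of $E$ nearest to the origin. Since $\dim F>0$, its value there is less than $R_0^2=\sum_l\rho_l^0$, a contradiction.
\end{proof}

By part (2) and the Nullstellensatz, there is a polynomial $p(\rho)$ with the following properties:
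\begin{equation}\label{eq:p}
p(\rho^0)=1,\qquad p|_E\in\mathcal I_F\text{ for every face $F$ as above},\qquad p=0\text{ at every vertex outside }V .
\end{equation}
Indeed, take a polynomial that equals $1$ at $\rho^0$ and vanishes at the finitely many values of $\rho$ to be excluded, and raise it to a high power.

\begin{lemma}[Vertex Identity]\label{lem:identity}
There are an integer $K_0\geq1$ and polynomials $\Pi(s,n,h,\rho)$ and $q_v(s,n,h)$, with $\Pi|_{h=0}=p^{2K_0}$, such that
\begin{equation}\label{eq:identity}
\int_\Delta\Pi(s,n,h,\rho(z))\,\chi_{s,n}(z)X(z)^t\,\dd z=\sum_{v\in V}q_v(s,n,h)\,\chi_{s,n}(v)
\end{equation}
for all $n$, all $t>0$, and all $s$ with $\re s_l>1$ for every $l$.
\end{lemma}

\begin{proof}
For these parameters, $\chi_{s,n}X^t$ extends by zero to a $C^1$ function on $\KK_J$. For any face $F$ and any polynomial $A$, put
\[
I_F[A]:=\int_FA\,\chi_{s,n}X^t,
\]
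with respect to the Euclidean measure on $F$. For a vertex, this means evaluation. If some $\ell_i$ vanishes identically on $F$, then $I_F[A]=0$. For the other faces of positive dimension and a logarithmic field $\vartheta$, the divergence theorem gives
\begin{equation}\label{eq:stokes}
I_F[\Omega(\vartheta)]=-h\,I_F\Big[\dv\vartheta+\sum_i\zeta_i\frac{\vartheta(\ell_i)}{\ell_i}\Big]+h\sum_{F'}I_{F'}[\vartheta\cdot\mathbf n_{F'}],
\end{equation}
where $F'$ runs over the facets of $F$ and $\mathbf n_{F'}$ is the outer unit normal.

Let $\calO$ be the ring of fractions $a/b$ with $a,b\in\CC[s,n,h]$ and $b|_{h=0}=1$. It is a localization of a polynomial ring, so it is Noetherian. We identify two functions of $(s,n,t)$ if, for each $(s,n)$, they agree for all sufficiently large $t$. These classes of functions form an $\calO$-module. Consider the following submodules:
\begin{itemize}
\item $\calL_K$, generated by the $I_F[p^KA]$ for all faces $F$ and all polynomials $A$;
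\item $\calM$, generated by the $I_\Delta[\rho^\beta]$ for all multi-indices $\beta$;
\item $\calV$, generated by the $\chi_{s,n}(v)$ for $v\in V$.
\end{itemize}
All of them are contained in $\calL_0$.

We first show that $\calL_0$ is finitely generated. Fix a face $F$ as in Lemma~\ref{lem:alg} and a large $D$. Let $\mathbf I$ be the vector of the $I_F[A]$, where $A$ runs over a basis of the polynomials of degree at most $D$ on $E$. By Lemma~\ref{lem:alg} (1) and \eqref{eq:stokes}, there is a matrix $\mathsf B(s,n)$ with polynomial entries such that each entry of $(1+h\mathsf B)\mathbf I$ is an $\calO$-combination of integrals $I_F[A']$ with $\deg A'<D$ and of integrals over smaller faces. The determinant of $1+h\mathsf B$ is a unit of $\calO$, so the same is true of the entries of $\mathbf I$. Induction on $D$ and on $\dim F$ proves finite generation.

Next, for $K\ge2$,
\[
\calL_K\subset h\calL_{K-2}+\calV .
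\]
For a vertex, this follows from \eqref{eq:p} and $X|_V=1$. For a face of positive dimension, write $p=\Omega(\vartheta)$ on $E$ and apply \eqref{eq:stokes} to the field $p^{K-1}A\vartheta$. Iterating, we obtain $I_\Delta[p^{2K}]\in h^K\calL_0+\calV$ for every $K$.

Let bars denote images in $\calL_0/\calV$. The Artin--Rees lemma \citep[Corollary 10.10]{AM}, applied to the submodule $\overline\calM$ of the finitely generated module $\overline{\calL_0}$, gives
\[
h^{K_0}\overline{\calL_0}\cap\overline\calM\subset h\overline\calM
\]
for large $K_0$. Since $I_\Delta[p^{2K_0}]\in\calM$, we conclude that $I_\Delta[p^{2K_0}]\in h\calM+\calV$. Clearing denominators gives \eqref{eq:identity}, with $\Pi|_{h=0}=p^{2K_0}$, for each $(s,n)$ and all large $t$. Both sides are analytic in $t>0$, so the identity holds for every $t>0$.
\end{proof}

\subsection{The Vertices Do Not Cancel}

The set $V$ may contain several $G$-orbits, and they enter \eqref{eq:identity} with different phases. We must show that their sum cannot vanish.

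Let $\Delta_v$ be the intersection of $\Delta$ with a ball of small fixed radius centered at $v\in V$. The substitution $z=v+hy$ and Laplace's method give, for every fixed $(s,n)$,
\begin{equation}\label{eq:laplace}
\int_{\Delta_v}\chi_{s,n}X^t\,\dd z\sim\chi_{s,n}(v)\sum_{i\ge0}a_{v,i}(s,n)h^i,\qquad t\to\infty .
\end{equation}
The coefficients are obtained by expanding $h^dX(v+hy)^{1/h}\prod_i(1+h\ell_i(y)/\ell_i(v))^{\zeta_i}$ in $h$ and integrating over $y\in C_v$. Hence $a_{v,i}$ is a polynomial in $(s,n)$ of degree at most $i$.

Its coefficients are \emph{algebraic numbers}. The inequalities defining $\Delta$ have algebraic coefficients, so the vertices and the edge vectors are algebraic. The integrals $\int_{C_v}y^\beta e^{2\iprod{v,y}}\dd y$ that occur are then algebraic, as one sees by dividing $C_v$ into simplicial cones spanned by edge vectors.

Put $\theta_v:=\chi_{0,n}(v)$, a number of modulus one. Then $\chi_{s,n}(v)=\theta_v\prod_l(\rho^0_l)^{s_l/2}$. Let $m_v$ be the number of facets of $\Delta$ that contain $v$ if $n\ne0$, and let $m_v:=1$ if $n=0$.

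\begin{lemma}\label{lem:nocancel}
Let $n$ be invariant and $c\in\CC^V$. If $\sum_vc_va_{v,i}(s,n)=0$ for all $i$ and $s$, then $\sum_vm_v\overline{\theta_v}c_v=0$.
\end{lemma}

\begin{proof}
Put $c_v':=\overline{\theta_v}c_v$. Let $Y(z)$ be the product of the factors $z_l^{n_l}$ for $n_l\ge0$ and $\overline{z_l}^{\,-n_l}$ for $n_l<0$. This is a $G$-invariant homogeneous polynomial, and each $Y\rho^\beta$ is a character $\chi_{s,n}$.

\emph{Step 1. Vanishing near the vertices.} Use polar coordinates $z=v+\varrho\omega$, where $\omega$ runs over the compact set $\Sigma_v$ of unit vectors in $C_v$. Put $\alpha:=-\iprod{v,\omega}>0$. Both $-\log X$ and $R_0^2-|z|^2$ are analytic in $\varrho$, with derivative $2\alpha$ at $\varrho=0$. We take the radius of $\Delta_v$ so small that both derivatives stay positive.

Let $\mathsf m$ be the measure $\sum_vc_v'Y1_{\Delta_v}\dd z$. The image of $\rho^\beta\mathsf m$ under $-\log X$ has a real-analytic density on an interval $[0,y_0]$ that does not depend on $\beta$. By the hypothesis and \eqref{eq:laplace}, its Laplace transform decays faster than every power of $t$. By Watson's lemma, all Taylor coefficients of the density at $0$ vanish. So the density vanishes on $[0,y_0]$.

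Since $X$ is a function of $\rho$, the image under $\rho$ of the restriction of $\mathsf m$ to $\{-\log X\le y_0\}$ has compact support and vanishing moments. It is therefore zero. For small $u\ge0$, the set $\{z\in\bigcup_v\Delta_v\mid|z|^2\ge R_0^2-u\}$ lies in $\{-\log X\le y_0\}$ and is defined by a condition on $\rho$. So its $\mathsf m$-measure is zero, that is,
\begin{equation}\label{eq:germ}
\sum_{v\in V}c_v'\int_{\Sigma_v}\int_0^{\alpha-\sqrt{\alpha^2-u}}Y(v+\varrho\omega)\varrho^{d-1}\dd\varrho\,\dd\omega=0 .
\end{equation}

\emph{Step 2. Reflecting the cones.} The left side of \eqref{eq:germ} is real-analytic for $u<\min\alpha^2$, so it also vanishes for all $u<0$. There it equals
\[
(-1)^d\sum_vc'_v\int_{(v-C_v)\cap\{|z|^2\le R_0^2-u\}}Y\,\dd z .
\]
The reflected cones $v-C_v$ lie in $\{|z|\ge R_0\}$. Hence $\sum_vc_v'\int_{v-C_v}Ye^{-\kappa^2|z|^2}\dd z=0$ for all $\kappa>0$. By homogeneity, the function
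\[
\Phi(\kappa):=\sum_vc_v'\int_{C_v}Y(\kappa v-y)\,e^{-\kappa^2R_0^2+2\kappa\iprod{v,y}-|y|^2}\dd y
\]
vanishes for $\kappa>0$. It is entire in $\kappa$, so $\Phi(-\kappa)=0$ as well. Undoing the scaling, we obtain
\[
\sum_vc_v'\int_{v+C_v}Y(z)\,e^{-\kappa^2|z|^2}\dd z=0\qquad\text{for all }\kappa>0 .
\]
By uniqueness of the Laplace transform,
\begin{equation}\label{eq:balls}
\sum_vc_v'\int_{(v+C_v)\cap\{|z|\le\varrho\}}Y\,\dd z=0\qquad\text{for every }\varrho>0 .
\end{equation}

\emph{Step 3. Reading off the facets.} The cone $v+C_v$ is the intersection of the half-spaces $\{y_z(g)\le1\}$ whose boundaries contain $v$. The hyperplane $\{y_z(g)=1\}$ touches the sphere of radius $k^{-1/2}$ at $\overline{e(g)}/k$, and the distinct hyperplanes correspond to the facets of $\Delta$.

If $n=0$, then $Y=1$, and \eqref{eq:balls} with small $\varrho$ gives $\sum_vc_v'=0$.

If $n\ne0$, then $Y$ has integral zero over every ball centered at the origin. Take $\varrho$ slightly larger than $k^{-1/2}$. The hyperplanes then cut off disjoint caps from the ball, and $G$ permutes these caps transitively. So $Y$ has the same integral $I_0$ over each cap. The caps are small and $Y(\one/k)>0$, so $I_0\ne0$. Now \eqref{eq:balls} reads $-I_0\sum_vm_vc_v'=0$.
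\end{proof}

\subsection{From Nonvanishing to a Polynomial Bound}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
We write $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial.

\emph{Step 1. The expansion is not too small.} For each $i$ and each monomial in $s$, the coefficients of that monomial in $(a_{v,i})_{v\in V}$ form a row vector in $\overline{\mathbb Q}[n]^V$. By Hilbert's basis theorem, the module generated by all these rows is generated by those with $i\le K$, for some $K$. Let $\mathsf A(n)$ be the finite matrix formed by the latter rows. For invariant $n$, Lemma~\ref{lem:nocancel} shows that the functional
\[
c\mapsto\sum_vm_v\overline{\theta_v}c_v
\]
vanishes on $\ker\mathsf A(n)$. This functional has norm at most $\sum_vm_v$, and its value at $\theta:=(\theta_v)_{v\in V}$ is $\sum_vm_v$. So $\theta$ has distance at least $1$ from $\ker\mathsf A(n)$.

We now use Liouville's argument. Each minor of $\mathsf A(n)$ is a fixed polynomial in $n$ over a fixed number field. At an integer point, a fixed positive integer multiple of it is an algebraic integer whose conjugates are $O((1+|n|)^C)$. If it is nonzero, the product of these conjugates has modulus at least $1$. So every nonzero minor has modulus at least $C^{-1}(1+|n|)^{-C}$.

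The product of the nonzero singular values of a matrix is at least the modulus of any minor whose size is the rank. All singular values of $\mathsf A(n)$ are $O((1+|n|)^C)$. Hence the smallest nonzero one is at least $C^{-1}(1+|n|)^{-C}$, and so is $|\mathsf A(n)\theta|$. With $b_i(s):=\sum_v\theta_va_{v,i}(s,n)$, this says that
\begin{equation}\label{eq:b}
\max_{i\le K}\|b_i\|\ge C^{-1}(1+|n|)^{-C}.
\end{equation}

\emph{Step 2. The right side of \eqref{eq:identity} is not too small.} Put
\[
Q(s,h):=\sum_v\theta_vq_v(s,n,h)=\sum_iQ_i(s)h^i .
\]
The degree of $Q$ is bounded independently of $n$. Write $\Pi=\sum_i\Pi_i(s,n,\rho)h^i$, and let $\mathsf T_l$ be the shift $s_l\mapsto s_l+2$.

Divide \eqref{eq:identity} by $\prod_l(\rho_l^0)^{s_l/2}$ and let $t\to\infty$. The complement of the sets $\Delta_v$ contributes an exponentially small term, and the rest is given by \eqref{eq:laplace}. Multiplication of the integrand by $\rho_l$ acts on the expansion as $\rho_l^0\mathsf T_l$. Comparing powers of $h$ gives
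\[
Q_i=p(\rho^0\mathsf T)^{2K_0}b_i+\sum_{i'<i}\Pi_{i-i'}(s,n,\rho^0\mathsf T)\,b_{i'},
\]
where the shifts act before the multiplication by polynomials in $s$.

Since $p(\rho^0)=1$, the operator $p(\rho^0\mathsf T)$ is the identity plus an operator that lowers the degree. So it is invertible on polynomials of bounded degree, and it does not depend on $n$. Solving successively for $b_0,\dots,b_K$, we get $\|b_i\|\le C(1+|n|)^C\|Q\|$ for $i\le K$. By \eqref{eq:b},
\[
\|Q\|\ge C^{-1}(1+|n|)^{-C}.
\]

\emph{Step 3. Returning to bounded $t$.} Translating $s$ by $i\tau$ changes the norm of a polynomial of bounded degree by a factor of at most $C(1+|\tau|)^C$. On such polynomials, the maximum over a real box is an equivalent norm. So there are $\sigma'\in[2,3]^k$ and $t\in[1,2]$ with
\[
|Q(\sigma'+i\tau,1/t)|\ge C^{-1}\lambda^{-C}.
\]
At $s=\sigma'+i\tau$ and this $t$, the right side of \eqref{eq:identity} has modulus at least $C^{-1}\lambda^{-C}$. The left side is a linear combination, with coefficients $O(\lambda^C)$, of the numbers
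\[
M(\sigma'+2\beta+2t\rho^0+i\tau,\,n),
\]
where $\beta$ runs over a fixed finite set of multi-indices. One of these numbers has modulus at least $C^{-1}\lambda^{-C}$, and $\sigma'+2\beta+2t\rho^0\in[2,C]^k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:limited}}\label{sec:limited}

We need an inequality for sums $z(i)=\sum_{j=1}^Nc_j\omega_j^i$ with $|\omega_j|=1$ and $i\in\ZZ$:
\begin{equation}\label{eq:lev}
|z(0)|^2\le\sum_{0<|i|<2N}|z(i)|^2 .
\end{equation}
It follows from the usual leverage score argument \citep[see][]{EMM}. For fixed $\omega_j$, these sequences form a shift-invariant space of dimension at most $N$. The orthogonal projection onto their restrictions to $2N$ consecutive integers has trace at most $N$. So one of its diagonal entries is at most $1/2$. Shifting that index to $0$ gives $|z(0)|^2\le\frac12\sum_{|i|<2N}|z(i)|^2$, which is \eqref{eq:lev}.

\paragraph*{Step 1. A weak bound on the parameters.} Assume $\|W\|_\infty\le1$. Choose $u_-\in[-14,-13]$ and $u_+\in[13,14]$ at distance at least $1/(4N)$ from all $b_j$. Put
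\[
\gamma:=\sum_{j:\,u_-<b_j<u_+}c_j\delta_{(b_j,\alpha_j)},\qquad\widehat\gamma(\xi,\eta):=\int e^{i(\xi b+\eta\alpha)}\dd\gamma(b,\alpha).
\]
Let $\phi_N$ be a smooth function that agrees with the indicator of $[u_-,u_+]$ except within $1/(8N)$ of $u_\pm$, and whose first two derivatives are $O(N)$ and $O(N^2)$. For $|y|\le1/(8N)$, integration by parts gives
\[
\widehat\gamma(\xi,\xi y)=\int W(u,y)\,\partial_u^2\big(\phi_N(u)e^{i\xi u}\big)\dd u .
\]
Hence $|\widehat\gamma(\xi,\eta)|\le C(N+|\xi|)^2$ whenever $|\xi|\ge8N|\eta|$.

For arbitrary $(\xi,\eta)$, put $H=|\xi|+8N|\eta|$ and apply \eqref{eq:lev} to the sequence $m\mapsto\widehat\gamma(\xi+mH,\eta)$. This gives $|\widehat\gamma(\xi,\eta)|\le CN^5(1+|\xi|+|\eta|)^2$. After multiplication by a fixed cutoff, Fourier inversion yields
\begin{equation}\label{eq:weak}
\Big|\int\Theta\,\dd\gamma\Big|\le CN^5\|\Theta\|_{C^5(\RR\times[-2,2])}
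\end{equation}
for every $C^5$ function $\Theta$.

\paragraph*{Step 2. Averaging in $u$.} Let $\omega_n$ be the convolution of $n+5$ uniform densities on $[-\ell,\ell]$, where $\ell=12/(n+5)\le1$. This is the classical cutoff of \citet[\S1.3]{Hormander}. It belongs to $C^{n+3}$ and satisfies $\|\omega_n^{(i)}\|_\infty\le\ell^{-i-1}$ for $i\le n+3$.

Put $\overline W(y):=\int W(u,y)\omega_n(u)\,\dd u$ for $|y|\le1$. The terms omitted from $\gamma$ have $|b_j+\alpha_jy|\ge12$, so they contribute an affine function. Therefore
\[
\overline W^{(n)}(y)=\int\alpha^n\omega_n^{(n-2)}(b+\alpha y)\,\dd\gamma(b,\alpha).
\]
By \eqref{eq:weak} and $n!\ge(n/e)^n$,
\[
\frac{|\overline W^{(n)}(y)|}{n!}\le\frac{CN^5n^52^n\ell^{-n-4}}{n!}\le CN^5n^9(e/6)^n\le CN^52^{-n}.
\]
The Taylor polynomial of $\overline W$ of degree $n-1$ at $0$ has the required accuracy.\qed

\end{document}
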